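# A Short Proof of the Regret Bound for Adversarial Linear Mixture MDPs with Bandit Feedback and Unknown Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the $\widetilde O(dS^2\sqrt K+\sqrt{HSAK})$ high-probability regret bound of LSUOB-REPS (Zhao et al., 2023), where $d$ is the feature dimension, $H$ is the horizon, and $S$, $A$ and $K$ count states, actions and episodes. We give a short, self-contained proof built on one bounded surrogate loss. Mirror descent controls this loss with no stability term, and conservation of mass controls its bias with no expansion over trajectories. The proof keeps the original parameters, has explicit constants, and needs three concentration steps instead of five. Like the original proof, it requires the mirror descent step to be taken over a convex set, and we show that the bound is false otherwise.

## 1 Introduction

A learner in an adversarial Markov decision process (MDP) may face two difficulties together: the transition is unknown, and losses are revealed only along its own trajectory. For linear mixture transitions (Ayoub et al., 2020), Zhao et al. (2023) obtained the first $\sqrt K$ regret bound in this setting.

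Their proof follows Jin et al. (2020) and splits the regret into four terms. Two of these rest on an occupancy measure difference lemma, which is proved by an expansion over trajectories and a Freedman-type inequality. A third needs a local-norm analysis of online mirror descent (OMD) and a tail bound for the resulting stability term. The later analyses discussed in Section 2 keep much of this structure, which suggests a question:

*Can the same guarantee be proved with neither a stability term nor a separate concentration argument for occupancy measures?*

We show that it can, using two observations.

1. The inequality $1-e^{-z}\ge z/(1+z)$ turns an OMD step with estimator denominator $u+\gamma$ into a telescoping bound on a surrogate loss with denominator $u+2\gamma$. No squared loss estimate appears.
2. All plausible transitions dominate one substochastic kernel. Their occupancy measures therefore dominate its occupancy measure, and at each state they exceed it by at most the mass it has lost.

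The surrogate loss and the lost mass are both bounded, so a single application of the Azuma–Hoeffding inequality handles them together.

**Table 1:** Ingredients of the analyses. The last column includes the validity of the confidence sets.

| Analysis | Stability term | Occupancy error | Concentration steps |
|---|---|---|---|
| Zhao et al. (2023) | Local norms and a tail bound | Trajectory expansion and Freedman's inequality | 5 |
| Li & Tsuchiya (2026a, Section 5.3) | Second moment and a tail bound | Separate high-probability lemma | 5 |
| **This paper** | None | Conservation of mass | 3 |

One point in the original statement needs care. Zhao et al. (2023, Appendices C.3 and E) treat the OMD feasible set as convex, but the occupancy measures induced by an ellipsoid need not form a convex set. We take their convex hull, which changes nothing when the set is already convex. Proposition 1 shows that without convexity the theorem fails. The lower bound of Zhao et al. is a separate result, which we do not revisit.

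## 2 Related Work

**RL with Linear Function Approximation** Cai et al. (2020) and He et al. (2022) treat adversarial linear mixture MDPs with full information. Under bandit feedback, Li et al. (2024) change the transition estimator of Zhao et al. (2023) and obtain $\widetilde O(d\sqrt{HS^3K}+\sqrt{HSAK})$ through the same four-term decomposition. Li & Tsuchiya (2026a) reach that rate by policy optimization. Their analysis is the closest to ours, because it already merges two of the four terms by weighting the loss estimates with a lower occupancy bound. It retains a stability term and a high-probability bound on the occupancy width.

**RL with Adversarial Losses** OMD over occupancy measures is due to Zimin & Neu (2013), and Rosenberg & Mansour (2019) extend it to unknown transitions. Upper occupancy bounds come from Jin et al. (2020), and lower ones appear in Luo et al. (2021). The substochastic kernel formed from lower confidence limits is used in the tabular algorithms of Jin et al. (2023) and Zhang (2026). We use it only in the analysis, in a form of the classical coupling through a common minorant.

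Our comparator estimate is the implicit exploration argument of Neu (2015). Our telescoping identity is the usual one for exponential weights (Cesa-Bianchi & Lugosi, 2006), and the regression facts are those of Abbasi-Yadkori et al. (2011). Our contribution is the surrogate loss and the shorter argument it permits.

## 3 Preliminaries

**Episodic adversarial MDPs** The $S$ states are partitioned into nonempty layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_H=\{s_H\}$ of sizes $S_h$, so $H\le S-1$. The action set $\mathcal A$ has size $A$. Write $\mathcal X_h=\mathcal S_h\times\mathcal A$ and $\mathcal X=\bigcup_{h<H}\mathcal X_h$. A kernel assigns to each $x\in\mathcal X_h$ a distribution on $\mathcal S_{h+1}$.

In episode $k$, an adversary who sees the past picks $\ell_k:\mathcal X\to[0,1]$. The learner runs a policy $\pi_k$ under the unknown kernel $P$, visits the pairs $x_{k,h}=(s_{k,h},a_{k,h})$ for $h<H$, and sees their losses.

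**Definition 1.** *The MDP is a $B$-bounded linear mixture MDP if $P(s'|x)=\langle\phi(s'|x),\theta_h^*\rangle$ for all $x\in\mathcal X_h$ and $s'\in\mathcal S_{h+1}$. Here the known features $\phi(s'|x)\in\mathbb R^d$ have Euclidean norm at most $1$, and $\|\theta_h^*\|_2\le B$.*

**Notation** We write $\|v\|_M^2=v^\top Mv$ and $a\wedge b=\min\{a,b\}$. Inequalities between vectors are entrywise. The expectation $\mathbb E_k$ conditions on all earlier episodes and on $\ell_k$.

### 3.1 Occupancy Measures

For a policy $\pi$ and a kernel $P'$, possibly substochastic, define $q=q^{P',\pi}$ by

$$q(s_0)=1,\qquad q(s,a)=q(s)\pi(a|s),\qquad q(s')=\sum_{x\in\mathcal X_h}q(x)P'(s'|x)\quad(s'\in\mathcal S_{h+1}).$$

For any vector $q$ on $\mathcal X$ we write $q(s)=\sum_a q(s,a)$. For a set $\mathcal P$ of kernels, $\Delta(\mathcal P)$ consists of all $q^{P',\pi}$ with $P'\in\mathcal P$ and $\pi$ arbitrary.

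Put $q_k=q^{P,\pi_k}$, so that $\mathbb E_k\sum_h f(x_{k,h})=\langle q_k,f\rangle$ for any $f$ fixed before the episode. The regret is

$$R(K)=\sum_{k=1}^K\langle q_k-q^*,\ell_k\rangle,$$

where $q^*$ is the occupancy measure under $P$ of a best policy in hindsight.

### 3.2 Standard Inequalities

Let $D(q,q')=\sum_x\big(q(x)\ln\frac{q(x)}{q'(x)}-q(x)+q'(x)\big)\in[0,\infty]$. We use four textbook facts without proof. For the first three see Cesa-Bianchi & Lugosi (2006) and Lattimore & Szepesvári (2020); for the last see Csiszár (1975).

- **Hoeffding's lemma.** A centered variable $X$ lying in an interval of length $c$ satisfies $\mathbb Ee^X\le e^{c^2/8}$.
- **Azuma–Hoeffding.** If $Z_k\in[0,c]$ is determined by the end of episode $k$, then $\sum_{k\le K}(\mathbb E_kZ_k-Z_k)\le c\sqrt{K\ln(1/\delta)/2}$ with probability at least $1-\delta$.
- **Ville's inequality.** A nonnegative supermartingale starting at $1$ ever exceeds $1/\delta$ with probability at most $\delta$.
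- **Pythagorean inequality.** Let $\mathcal Q$ be a convex set of nonnegative vectors of equal total mass. If $\widehat q$ minimizes $D(\cdot,\widetilde q)$ over $\mathcal Q$, then $D(q,\widehat q)\le D(q,\widetilde q)$ for all $q\in\mathcal Q$.

## 4 Algorithm

This section recalls LSUOB-REPS (Zhao et al., 2023). Fix $\lambda>0$ and $\delta\in(0,1/3)$; for larger $\delta$ the regret guarantee is vacuous.

### 4.1 Confidence Sets

At stage $h$ of episode $k$, the learner selects an imaginary next state

$$s'_{k,h+1}\in\operatorname*{argmax}_{s\in\mathcal S_{h+1}}\|\phi(s|x_{k,h})\|_{M_{k-1,h}^{-1}}.\tag{1}$$

With $\phi_{k,h}=\phi(s'_{k,h+1}|x_{k,h})$ and $y_{k,h}=\mathbb I\{s_{k,h+1}=s'_{k,h+1}\}$, it maintains

$$M_{k,h}=\lambda I+\sum_{i\le k}\phi_{i,h}\phi_{i,h}^\top,\qquad \theta_{k,h}=M_{k,h}^{-1}\sum_{i\le k}y_{i,h}\phi_{i,h}.$$

The confidence ellipsoid is $\mathcal C_{k,h}=\{\theta:\|\theta-\theta_{k-1,h}\|_{M_{k-1,h}}\le\beta_{k,h}\}$, where

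$$\beta_{k,h}=B\sqrt\lambda+\sqrt{2\ln(H/\delta)+\ln(\det M_{k-1,h}/\lambda^d)}.\tag{2}$$

The set $\mathcal P_1$ contains every kernel. For $k\ge2$, the set $\mathcal P_k$ contains the kernels that have a parameter in $\mathcal C_{k,h}$ at each layer $h$.

Let $\mathcal E_k$ be the event that $\theta_h^*\in\mathcal C_{j,h}$ for all $h$ and all $j\le k$. It is determined before episode $k$ and implies $P\in\mathcal P_k$. Set $\mathcal E=\mathcal E_{K+1}$ and

$$\Lambda=d\ln\Big(1+\frac K{d\lambda}\Big),\qquad\beta=B\sqrt\lambda+\sqrt{2\ln(H/\delta)+\Lambda}\ \ge1.$$

The next lemma collects the usual ridge regression facts. Appendix A proves it.

**Lemma 1.** *We have $\Pr(\mathcal E)\ge1-\delta$. Moreover, for every $h$ we have $\beta_{k,h}\le\beta$ for all $k\le K$, and*

$$\sum_{k=1}^K\big(1\wedge\|\phi_{k,h}\|_{M_{k-1,h}^{-1}}\big)\le\sqrt{2K\Lambda}.$$

### 4.2 Loss Estimators and Online Mirror Descent

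The learner starts from $\widehat q_1(x)=1/(S_hA)$ for $x\in\mathcal X_h$. It plays $\pi_k(a|s)=\widehat q_k(s,a)/\widehat q_k(s)$, choosing arbitrarily if $\widehat q_k(s)=0$. After the episode it computes

$$u_k(x)=\max_{P'\in\mathcal P_k}q^{P',\pi_k}(x),\qquad\widehat\ell_k(x)=\frac{\ell_k(x)\,\mathbb I\{x\text{ is visited in episode }k\}}{u_k(x)+\gamma},$$

$$\widehat q_{k+1}\in\operatorname*{argmin}_{q\in\mathcal Q_{k+1}}\ \eta\langle q,\widehat\ell_k\rangle+D(q,\widehat q_k),\qquad\mathcal Q_k=\operatorname{conv}\Delta(\mathcal P_k).\tag{3}$$

If a confidence set is empty, which cannot happen on $\mathcal E$, the learner continues arbitrarily.

## 5 Analysis

We first prove the regret bound and then discuss the role of convexity in (3).

### 5.1 Regret Upper Bound

**Theorem 1.** *Run LSUOB-REPS on a $B$-bounded linear mixture MDP with $\eta=\gamma=\sqrt{\frac{H\ln(HSA/\delta)}{KSA}}$. With probability at least $1-3\delta$,*

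$$R(K)\le2\beta S^2\sqrt{2K\Lambda}+S^2\sqrt{K\ln(1/\delta)/2}+4\sqrt{HSAK\ln(HSA/\delta)}.$$

*Proof sketch.* Section 5.1.1 constructs a common lower bound $m_k$ for $\widehat q_k$ and $q_k$ that is close to $u_k$. Our surrogate loss is

$$G_k=\sum_{h<H}\frac{m_k(x_{k,h})\,\ell_k(x_{k,h})}{u_k(x_{k,h})+2\gamma}.\tag{4}$$

Section 5.1.2 passes from the learner's loss to $\sum_kG_k$, then to $\sum_k\langle q^*,\widehat\ell_k\rangle$, and finally to the comparator's loss. ∎

**Remark 1.** Zhao et al. (2023) take $\lambda\ge\delta$ and suppress $B\sqrt\lambda$ in their $O(\cdot)$. Adopt the same conventions and put $L=\ln(K/\delta)$. Then $\Lambda\le2dL$. If $H\le K$, then $\beta\le B\sqrt\lambda+2\sqrt{dL}$. If $H>K$, then trivially $R(K)\le HK\le S^2\sqrt K$. In both cases

$$R(K)=O\Big(dS^2\sqrt K\ln(K/\delta)+\sqrt{HSAK\ln(HSA/\delta)}\Big).$$

This implies their Theorem 1, which has $\ln^2(K/\delta)$ in the first term, an additional $H\ln(H/\delta)$, and failure probability $5\delta$.

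#### 5.1.1 Bounding the Occupancy Measure Difference

For $x\in\mathcal X_h$ and $s'\in\mathcal S_{h+1}$, define the lower kernel and its missing mass by

$$\underline P_k(s'|x)=\max\Big\{0,\ \min_{\theta\in\mathcal C_{k,h}}\langle\phi(s'|x),\theta\rangle\Big\},\qquad w_k(x)=1-\sum_{s'}\underline P_k(s'|x).$$

Every kernel in $\mathcal P_k$ dominates $\underline P_k$. This includes $k=1$, where $0\in\mathcal C_{1,h}$ gives $\underline P_1=0$. In particular, $0\le w_k\le1$ on $\mathcal E_k$. Put

$$m_k=q^{\underline P_k,\pi_k},\qquad W_k=\sum_{h<H}w_k(x_{k,h}).$$

**Lemma 2.** *On $\mathcal E_k$ we have $m_k\le\widehat q_k$, $\ m_k\le q_k\le u_k$, and*

$$\sum_{x\in\mathcal X}\big(u_k(x)-m_k(x)\big)\le S\,\mathbb E_kW_k.\tag{5}$$

*On $\mathcal E$ we have $\sum_{k\le K}W_k\le2\beta S\sqrt{2K\Lambda}$.*

*Proof.* Every $q\in\Delta(\mathcal P_k)$ satisfies

$$q(s_0)=1,\qquad q(s')\ge\sum_{x\in\mathcal X_h}q(x)\underline P_k(s'|x)\quad(s'\in\mathcal S_{h+1},\ h\le H-2).\tag{6}$$

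These conditions are linear, so they hold on $\mathcal Q_k$. For $k=1$ they also hold for $\widehat q_1$, since $\underline P_1=0$. By induction on the layer, any $q$ satisfying (6) and $q(s,a)=q(s)\pi_k(a|s)$ dominates $m_k$. This applies to $\widehat q_k$ and to each $q^{P',\pi_k}$ with $P'\in\mathcal P_k$. Since $P\in\mathcal P_k$, the entrywise claims follow.

Between layers $h$ and $h+1$, the measure $m_k$ loses mass $\sum_{x\in\mathcal X_h}m_k(x)w_k(x)$. Its mass on any layer therefore falls short of $1$ by at most

$$\langle m_k,w_k\rangle\le\langle q_k,w_k\rangle=\mathbb E_kW_k.$$

For $P'\in\mathcal P_k$, the difference $q^{P',\pi_k}-m_k$ is thus nonnegative and has mass at most $\mathbb E_kW_k$ on each layer, hence at each state. It follows that $u_k(s,a)-m_k(s,a)\le\pi_k(a|s)\,\mathbb E_kW_k$. Summing over $(s,a)$ gives (5).

Finally, on $\mathcal E$ the Cauchy–Schwarz inequality gives $(P-\underline P_k)(s'|x)\le2\beta\|\phi(s'|x)\|_{M_{k-1,h}^{-1}}$. Summing over $s'$ and using (1), $w_k\le1$ and $\beta\ge1$, we get

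$$w_k(x_{k,h})\le2\beta S_{h+1}\big(1\wedge\|\phi_{k,h}\|_{M_{k-1,h}^{-1}}\big).$$

Sum over $k$ by Lemma 1, and then over $h$. ∎

#### 5.1.2 Proof of Theorem 1

**Step 1: from the learner to the surrogate.** On $\mathcal E_k$, Lemma 2 gives

$$\langle q_k,\ell_k\rangle-\mathbb E_kG_k=\sum_x\underbrace{\frac{q_k(x)\ell_k(x)}{u_k(x)+2\gamma}}_{\le1}\big(u_k(x)-m_k(x)+2\gamma\big)\le S\,\mathbb E_kW_k+2\gamma SA.$$

Let $Z_k=G_k+SW_k$ on $\mathcal E_k$, and $Z_k=0$ otherwise. Since $m_k\le u_k$, we have $0\le Z_k\le H(1+S)\le S^2$. Apply Azuma–Hoeffding to $Z_k$. On $\mathcal E$, outside an event of probability at most $\delta$,

$$\sum_k\langle q_k,\ell_k\rangle\le\sum_kG_k+S\sum_kW_k+2\gamma SAK+S^2\sqrt{K\ln(1/\delta)/2}.\tag{7}$$

**Step 2: from the surrogate to the estimated comparator loss.** Work on $\mathcal E$, and let $\widetilde q(x)=\widehat q_k(x)e^{-\gamma\widehat\ell_k(x)}$. By the definition of $D$,

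$$D(q,\widetilde q)=D(q,\widehat q_k)+\gamma\langle q,\widehat\ell_k\rangle-\sum_x\widehat q_k(x)\big(1-e^{-\gamma\widehat\ell_k(x)}\big).\tag{8}$$

The last sum does not depend on $q$, so $\widehat q_{k+1}$ minimizes $D(\cdot,\widetilde q)$ over $\mathcal Q_{k+1}$. As $q^*\in\mathcal Q_{k+1}$, the Pythagorean inequality gives $D(q^*,\widehat q_{k+1})\le D(q^*,\widetilde q)$.

At a visited pair, the inequality $1-e^{-z}\ge z/(1+z)$ for $z\ge0$ yields

$$1-e^{-\gamma\widehat\ell_k(x)}\ge\frac{\gamma\ell_k(x)}{u_k(x)+\gamma+\gamma\ell_k(x)}\ge\frac{\gamma\ell_k(x)}{u_k(x)+2\gamma}.$$

Since $\widehat q_k\ge m_k$, the last sum in (8) is at least $\gamma G_k$. Hence

$$D(q^*,\widehat q_{k+1})\le D(q^*,\widehat q_k)+\gamma\langle q^*,\widehat\ell_k\rangle-\gamma G_k.$$

Both $q^*$ and $\widehat q_1$ have mass $1$ on each layer, so $D(q^*,\widehat q_1)\le\sum_{h<H}\ln(S_hA)\le H\ln(SA)$. All the divergences are therefore finite, and telescoping gives

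$$\sum_kG_k\le\sum_k\langle q^*,\widehat\ell_k\rangle+\frac{H\ln(SA)}\gamma.\tag{9}$$

**Step 3: from the estimated to the true comparator loss.** Fix $x$. On $\mathcal E_k$, if $q_k(x)>0$, then $z=\gamma\ell_k(x)/(u_k(x)+\gamma)$ is less than $1$, and $e^z-1\le z/(1-z)\le\gamma\ell_k(x)/u_k(x)$. Thus

$$\mathbb E_ke^{\gamma\widehat\ell_k(x)}=1+q_k(x)(e^z-1)\le1+\gamma\ell_k(x)\le e^{\gamma\ell_k(x)}.$$

The same conclusion is trivial if $q_k(x)=0$. Consequently $\exp\big(\gamma\sum_k\mathbb I\{\mathcal E_k\}(\widehat\ell_k(x)-\ell_k(x))\big)$ has mean at most $1$.

Apply Markov's inequality and a union bound over $x$. On $\mathcal E$, outside an event of probability at most $\delta$, every $x$ satisfies $\sum_k(\widehat\ell_k(x)-\ell_k(x))\le\ln(SA/\delta)/\gamma$. Weighting by $q^*$, which has mass $H$ and may depend on the whole history, gives

$$\sum_k\langle q^*,\widehat\ell_k\rangle\le\sum_k\langle q^*,\ell_k\rangle+\frac{H\ln(SA/\delta)}\gamma.\tag{10}$$

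Add (7), (9) and (10), and bound $\sum_kW_k$ by Lemma 2. With probability at least $1-3\delta$,

$$R(K)\le2\beta S^2\sqrt{2K\Lambda}+S^2\sqrt{K\ln(1/\delta)/2}+2\gamma SAK+\frac{2H\ln(HSA/\delta)}\gamma.$$

Substituting $\gamma$ proves the theorem. ∎

### 5.2 Convexity of the Feasible Set

**Remark 2.** The proof uses only that $\mathcal P_k$ contains $P$ on $\mathcal E_k$ and that its members dominate $\underline P_k$. It therefore applies unchanged when $\mathcal P_k$, for $k\ge2$, is enlarged to all kernels whose entries lie in the intervals $\{\langle\phi(s'|x),\theta\rangle:\theta\in\mathcal C_{k,h}\}$. This is the efficient version of the algorithm: $\Delta(\mathcal P_k)$ is then a polytope, and the procedures of Jin et al. (2020) compute $u_k$ and (3).

For $\lambda\ge1$, the proof also covers the linear constraints in Appendix E of Zhao et al. (2023), once negative lower confidence limits are replaced by zero so that (6) holds. We make no claim without this truncation. The original proof does not cover that case either, since it requires $\widehat q_k$ to be induced by a kernel in $\mathcal P_k$.

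The next result shows that convexity cannot simply be dropped. It is proved in Appendix C and plays no part in the proof of Theorem 1.

**Proposition 1.** *Fix $\delta=1/10$, $\lambda=1$ and $B=2$, and replace $\mathcal Q_{k+1}$ by $\Delta(\mathcal P_{k+1})$ in (3). For all large $K$, there is an instance with $S=4$ and $A=H=d=2$ on which the parameters of Theorem 1 give $R(K)\ge K^{2/3}/4$ with probability at least $9/10-o(1)$.*

## 6 Conclusions

The regret bound of LSUOB-REPS follows from a conservation-of-mass lemma and three inequalities linked by the surrogate loss (4). The linear structure enters only through the confidence event and the sum of the missing masses. For this reason the argument also recovers the sharper rate of Li et al. (2024) when their estimator is used (Appendix B). It does not close the remaining gap to the lower bound of Zhao et al. (2023).

## A Auxiliary Lemma

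*Proof of Lemma 1.* The argument is that of Abbasi-Yadkori et al. (2011). Fix $h$ and omit it from the notation. Given the history up to $x_{k,h}$, the vector $\phi_k$ is known, and $\xi_k=y_k-\langle\phi_k,\theta^*\rangle$ is centered and lies in an interval of length $1$. Put $\zeta_k=\sum_{i\le k}\xi_i\phi_i$. By Hoeffding's lemma, for each $v\in\mathbb R^d$,

$$\exp\Big(\langle v,\zeta_k\rangle-\tfrac12v^\top(M_k-\lambda I)v\Big)$$

is a supermartingale starting at $1$. So is its average over $v\sim N(0,\lambda^{-1}I)$, which equals $(\lambda^d/\det M_k)^{1/2}\exp\big(\frac12\|\zeta_k\|^2_{M_k^{-1}}\big)$. By Ville's inequality and a union bound over $h$, with probability at least $1-\delta$,

$$\|\zeta_k\|_{M_k^{-1}}\le\beta_{k+1}-B\sqrt\lambda\qquad\text{for all }k\ge0\text{ and all layers}.\tag{11}$$

Since $\theta_k-\theta^*=M_k^{-1}(\zeta_k-\lambda\theta^*)$ and $\|\lambda\theta^*\|_{M_k^{-1}}\le B\sqrt\lambda$, (11) implies $\mathcal E$.

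Next, the rank-one determinant formula and the AM–GM inequality for eigenvalues give

$$\sum_{k\le K}\ln\big(1+\|\phi_k\|^2_{M_{k-1}^{-1}}\big)=\ln\frac{\det M_K}{\lambda^d}\le d\ln\frac{\operatorname{tr}M_K}{d\lambda}\le\Lambda.$$

Hence $\beta_k\le\beta$. The last claim follows from $1\wedge z\le2\ln(1+z)$ for $z\ge0$ and Cauchy–Schwarz. ∎

## B Regression on All Next States

Li et al. (2024) regress on every next state. In each episode they add $\sum_{s'}\phi(s'|x_{k,h})\phi(s'|x_{k,h})^\top$ to $M_{k-1,h}$ and add $\phi(s_{k,h+1}|x_{k,h})$ to the response sum. Use this estimator with the radius (2), and redefine $\Lambda=d\ln(1+SK/(d\lambda))$. Only three estimates change.

1. The increment of $\langle v,\zeta_k\rangle$ is the centered version of $\langle v,\phi(s_{k,h+1}|x_{k,h})\rangle$. By Hoeffding's lemma, its conditional log-moment generating function is at most $\frac12\max_{s'}\langle v,\phi(s'|x_{k,h})\rangle^2\le\frac12v^\top(M_{k,h}-M_{k-1,h})v$. Thus (11) still holds.
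2. Put $z_{k,h}=\sum_{s'}\|\phi(s'|x_{k,h})\|^2_{M_{k-1,h}^{-1}}$. Then $\det M_{k,h}\ge(1+z_{k,h})\det M_{k-1,h}$ and $w_k(x_{k,h})\le2\beta\sqrt{S_{h+1}}\,(1\wedge\sqrt{z_{k,h}})$. Hence $\sum_kW_k\le2\beta\sqrt{HS}\sqrt{2K\Lambda}$.
3. In Step 1, use $Z_k\le H(1+S)\le2\sqrt{HS^3}$.

The same proof now gives $R(K)=\widetilde O(d\sqrt{HS^3K}+\sqrt{HSAK})$ with probability at least $1-3\delta$.

## C Omitted Analysis of the Nonconvex Update

*Proof of Proposition 1.* Let $\varepsilon=K^{-1/3}$, so that $\gamma=\Theta(K^{-1/2})=o(\varepsilon)$. Take $\mathcal A=\{a,b\}$, $\mathcal S_1=\{s^+,s^-\}$, $\theta_0^*=\theta_1^*=(1,1)$, and

$$\phi(s^\pm|s_0,a)=(\tfrac12,\pm\varepsilon^2),\qquad\phi(s^\pm|s_0,b)=(\tfrac12,\mp\varepsilon),\qquad\phi(s_2|x)=(1,0)\quad(x\in\mathcal X_1).$$

Write $p_k=\widehat q_k(s_0,b)$ and $r_k=\widehat q_k(s^+)$. Call episode $k$ *early* if $p_k>\gamma$, and *late* otherwise. The adversary puts loss $1$ on $(s_0,b)$ in early episodes and on both actions at $s^+$ in late ones. All other losses are zero.

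The valid first-layer parameters are $(1,t)$ with $|t|\le1/(2\varepsilon)$, and $\mathcal P_k$ corresponds to an interval $T_k$ of such $t$. Let $\widetilde p,\widetilde r$ be the masses that $\widehat q_ke^{-\gamma\widehat\ell_k}$ gives to $(s_0,b)$ and $s^+$ after normalizing each layer. By the chain rule for relative entropy, $(p_{k+1},r_{k+1})$ minimizes $\mathrm{kl}(p,\widetilde p)+\mathrm{kl}(r,\widetilde r)$, where $\mathrm{kl}$ is binary relative entropy, subject to

$$r=\tfrac12+t\,c(p)\ \text{ for some }t\in T_{k+1},\qquad c(p)=(1-p)\varepsilon^2-p\varepsilon.$$

Call episode $k$ *regular* if the kernel with $t=0$ belongs to $\mathcal P_j$ for all $j\le k$.

**If $k$ is late and $k+1$ is regular, then $p_{k+1}\le p_k$.** Here $\widetilde p=p_k$, and $|r_k-\frac12|\le\varepsilon/2$ because $0<c(p_k)\le\varepsilon^2$. Since $\widehat q_k\le u_k$, the multiplicative step removes mass at most $\gamma$, so $\widetilde r=\frac12+O(\varepsilon)$. The feasible point $(p_k,\frac12)$ therefore costs $O(\varepsilon^2)$.

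Any point with $p\ge\varepsilon/2$ costs at least $\mathrm{kl}(\varepsilon/2,\gamma)\ge\frac\varepsilon2(\ln\frac\varepsilon{2\gamma}-1)$, which is larger for large $K$. If $(p,r)$ is feasible and $p_k<p<\varepsilon/2$, then $0<c(p)<c(p_k)$. Shrinking $t$ towards $0$ shows that $(p_k,r)$ is feasible, and it is strictly cheaper. This proves the claim.

**Action $b$ is rarely played.** By the claim, the regular early episodes form an initial segment $1,\dots,\tau$. Within it, $r_k=\frac12$ and the minimizer is $(\widetilde p,\frac12)$. The log-odds of $p_k$ thus start at $0$, stay above $\ln\gamma$, and fall at each step by $\gamma\widehat\ell_k(s_0,b)$. This quantity is at most $\frac12$ and has conditional mean $\gamma p_k/(p_k+\gamma)\ge\gamma/2$. Hence

$$\mathbb E\tau\le\frac{2(1+\ln(1/\gamma))}\gamma.$$

The number $N$ of regular episodes in which $b$ is played at $s_0$ satisfies $\mathbb EN\le\mathbb E\tau+\gamma K$. By Markov's inequality, $\tau+N\le K^{3/5}$ with probability $1-o(1)$. Assume this and (11) from now on.

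**Every episode is regular.** Suppose that episode $k$ is regular, and put $\theta^\circ=(1,0)$. In either layer, with $e_i=\langle\phi_i,\theta^*-\theta^\circ\rangle$,

$$\theta_k-\theta^\circ=M_k^{-1}\Big(\zeta_k-\theta^\circ+\sum_{i\le k}e_i\phi_i\Big),\qquad\Big\|\sum_{i\le k}e_i\phi_i\Big\|_{M_k^{-1}}^2\le\sum_{i\le k}e_i^2\le N\varepsilon^2+K\varepsilon^4\le1.$$

So $\|\theta_k-\theta^\circ\|_{M_k}\le(\beta_{k+1}-2)+1+1=\beta_{k+1}$, and episode $k+1$ is regular.

Finally, compare with the policy that always plays $b$. An early episode contributes at least $-1$ to the regret, and a late one contributes $(1-p_k)(\varepsilon+\varepsilon^2)\ge\varepsilon/2$. For large $K$,

$$R(K)\ge(K-\tau)\varepsilon/2-\tau\ge K^{2/3}/4.\qquad∎$$
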